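\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cU}{\mathcal U}
\newcommand{\C}{\mathbb C}
\newcommand{\dU}{\,{\rm d}U}
\newcommand{\dV}{\,{\rm d}V}
\newcommand{\bw}{\mathbf w}
\newcommand{\bu}{\mathbf u}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title[Traces of words in Haar unitaries]{A short proof of the Gaussian limit\\
for traces of non-trivial words in Haar unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we give an elementary proof of a theorem of R\u{a}dulescu and of
Mingo, \'Sniady and Speicher. Fix non-trivial elements $w_1,\ldots,w_n$ of a
free group, none conjugate to another or to the inverse of another, and evaluate
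them at independent Haar unitaries in $\cU(N)$. Then each joint moment of their
traces and the complex conjugates equals, up to ${\rm O}(1/N)$, the
corresponding moment of $\sqrt{j_1}Z_1,\ldots,\sqrt{j_n}Z_n$. Here the $Z_i$ are
independent standard complex Gaussian variables, and $j_i$ counts the rotations
that fix a cyclically reduced conjugate of $w_i$.

The proof consists of one integration by parts and an induction. It uses no
Weingarten calculus, representation theory, cumulants or concentration of
measure.
\end{abstract}

\maketitle

\section{Introduction}

For a discrete group, Connes's embedding problem (\cite{Co}) concerns the
existence of unitary matrices at which certain words have normalized trace close
to $1$, while others have normalized trace close to $0$. This led R\u{a}dulescu
(\cite{Ra}) to ask how the traces of words are distributed when the unitaries
are chosen at random.

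Let $F_M$ be the free group on $a_1,\ldots,a_M$. We identify its elements with
reduced words, and write $|w|$ for the length of $w$ and $1$ for the empty word.
Words are denoted by small letters $w,v,p,q$. The capitals $W,V,P,Q$ denote
their values at $(U_1,\ldots,U_M)\in\cU(N)^M$. The quantities of interest are
\[
\int \Tr(W_1)\cdots\Tr(W_k)\dU ,
\]
where $\Tr$ is the non-normalized trace and ${\rm d}U$ is the Haar probability
measure on $\cU(N)^M$. Complex conjugates are included, since
$\overline{\Tr(W)}=\Tr(W^{-1})$.

For fixed non-trivial words, these integrals converge to Gaussian moments as
$N\to\infty$. The case $M=1$ is due to Diaconis and Shahshahani (\cite{DS}). The
case $M=2$ is \cite[Theorem 4.1]{Ra}, and Mingo, \'Sniady and Speicher
(\cite[Corollary 3.14]{MSS}) independently treated every $M$. The proofs in
\cite{Ra} and \cite{MSS}, and the later one by Magee and Puder (\cite{MP}),
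require the Weingarten integration formula, the asymptotics of its coefficients,
and an analysis of the resulting sums over permutations or surfaces. Guionnet
and Novak (\cite{GN}) obtain a central limit theorem for more general models by
integration by parts. They work with cumulants, which they bound separately
using concentration of measure and changes of variables.

We prove the theorem, for every $M$ and with the error ${\rm O}(1/N)$ stated in
\cite{Ra}, directly from the invariance of the Haar measure. The method is the
one that Pastur and Vasilchuk (\cite{PV}) used for the powers of a single
matrix. It extends to words because of the following observation. If one
integrates by parts at the first letter of a cyclically reduced word, the
trivial word, whose trace is $N$, appears exactly in the terms of Wick's
recursion for Gaussian moments. Every other term is again an integral of the
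above form, with non-trivial words of no greater total length. A single identity
therefore shows that the integrals are bounded and also gives their limits.

We use only the following facts about free groups. They are torsion free, and
each element $w\neq1$ is conjugate to a word that is \emph{cyclically reduced}
(reduced, with last letter not inverse to the first), which is unique up to
cyclic rotation.

\section{Integration by parts in $\int W_{rs}\Tr(V_1)\cdots\Tr(V_k)\dU$}

The identity of this section is known as the Schwinger--Dyson, or loop,
equation; see \cite{CGM}, \cite{GN} and, for the version attached to a single
position in a word, \cite{CPS}. We give the full proof.

\begin{defn}
Fix a letter $x\in\{a_1^{\pm1},\ldots,a_M^{\pm1}\}$. A \emph{cut} of a reduced
word $v$ is a division $v=p\cdot q$ into an initial and a final segment,
possibly empty, made either just before an occurrence of $x$ or just after an
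occurrence of $x^{-1}$. Its \emph{sign} $\eps$ is $+1$ in the first case and
$-1$ in the second.
\end{defn}

The two cases exclude each other because $v$ is reduced. There is one cut for
each occurrence of $x^{\pm1}$, so $v$ has at most $|v|$ cuts.

\begin{prop}\label{parts}
Let $w,v_1,\ldots,v_k\in F_M$, where $k\geqslant0$. Put
$T=\Tr(V_1)\cdots\Tr(V_k)$, and let $T_i$ be this product with the $i$-th factor
omitted. Then, for any letter $x$ and with sums running over cuts,
\begin{equation}\label{loop}
\sum_{w=p\cdot q}\eps\int\Tr(P)\Tr(Q)\,T\dU
+\sum_{i=1}^k\ \sum_{v_i=p\cdot q}\eps\int\Tr(PWQ)\,T_i\dU=0 .
\end{equation}
\end{prop}

\begin{proof}
Let $X$ be the matrix corresponding to $x$, and let $A^*=-A$. Replace $X$ by
$e^{tA}X$, and hence $X^{-1}$ by $X^{-1}e^{-tA}$, where $t$ is real. This is a
left or right translation in one factor of $\cU(N)^M$, so it preserves
${\rm d}U$. By the product rule, the derivative at $t=0$ of the value of a word
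$v$ is $\sum_{v=p\cdot q}\eps\,PAQ$. The integral $\int W_{rs}T\dU$, where
$W_{rs}$ is an entry of $W$, does not depend on $t$. Differentiating it gives
\[
\sum_{w=p\cdot q}\eps\int(PAQ)_{rs}\,T\dU
+\sum_{i=1}^k\ \sum_{v_i=p\cdot q}\eps\int W_{rs}\Tr(PAQ)\,T_i\dU=0 .
\]
The left side is $\C$-linear in $A$, and the skew-adjoint matrices span
$M_N(\C)$ over $\C$. We may therefore take for $A$ the matrix unit $E_{rs}$.
Summing over $r$ and $s$ yields \eqref{loop}, because
\[
\sum_{r,s}(PE_{rs}Q)_{rs}=\sum_{r,s}P_{rr}Q_{ss}=\Tr(P)\Tr(Q),
\qquad \sum_{r,s}W_{rs}E_{rs}=W. \qedhere
\]
\end{proof}

\section{A recursion for $\int\Tr(W)\Tr(V_1)\cdots\Tr(V_k)\dU$}

In this section we find the terms of \eqref{loop} that contain the trivial word.
For the powers of one unitary, a recursion of this kind appears in \cite{PV}.

By a \emph{list} we mean a finite, possibly empty, sequence
$\bw=(w_1,\ldots,w_k)$ of \emph{non-trivial} elements of $F_M$. Its length and
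its moment are
\[
|\bw|=|w_1|+\cdots+|w_k|,\qquad m_N(\bw)=\int\Tr(W_1)\cdots\Tr(W_k)\dU .
\]
The empty list has moment $1$.

\begin{defn}
For a cyclically reduced word $w\neq1$, let $j(w)$ be the number of its $|w|$
cyclic rotations that are equal to $w$. This number is unchanged if $w$ is
rotated or inverted. We extend $j$ to all $w\neq1$ by making it constant on
conjugacy classes. For $w,v\neq1$ put
\[
c(w,v)=\begin{cases} j(w)&\text{if $v$ is conjugate to $w^{-1}$,}\\
0&\text{otherwise.}\end{cases}
\]
\end{defn}

Thus $c$ is symmetric. If $w$ and $v$ are cyclically reduced, $c(w,v)$ is the
number of rotations that carry $v$ to $w^{-1}$, since these rotations, if there
are any, form a coset of the group of rotations fixing $w^{-1}$. It follows that
$c(w,v)\leqslant|v|$ for all $w,v\neq1$.

\begin{prop}\label{recursion}
Let $\bw=(w,v_1,\ldots,v_k)$ be a list with $|\bw|\leqslant L$, and let
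$\bw^{(i)}$ be the list obtained by deleting $w$ and $v_i$. Then, for every $N$,
\begin{equation}\label{rec}
m_N(\bw)=\sum_{i=1}^k c(w,v_i)\,m_N(\bw^{(i)})+\frac1N\,R_N ,
\end{equation}
where $R_N$ is a sum of at most $L$ terms $\pm m_N(\bu)$, each $\bu$ being a
list with $|\bu|\leqslant L$.
\end{prop}

\begin{proof}
Replacing the words by cyclically reduced conjugates changes neither $m_N$ nor
$c$, and does not increase lengths. So assume that they are cyclically reduced,
and apply \eqref{loop} with $x$ the first letter of $w$. There are at most $L$
terms. Note that $w$ does not end with $x^{-1}$. Hence $w^{-1}$ ends with
$x^{-1}$ and does not begin with $x$.

Consider the cuts of $w$. The cut $1\cdot w$ has sign $+1$ and contributes
$N\,m_N(\bw)$. The division $w\cdot1$ is not a cut. So every other cut has
$p,q\neq1$, and contributes $\pm m_N(\bu)$ for the list
$\bu=(p,q,v_1,\ldots,v_k)$, which has length $|\bw|$.

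Consider now the cuts $p\cdot q$ of $v_i$. If $pwq\neq1$, the contribution is
again $\pm m_N(\bu)$ for a list with $|\bu|\leqslant L$, because
$|pwq|\leqslant|w|+|v_i|$. The remaining case, $pwq=1$, means that $qp=w^{-1}$.
This is an equality letter by letter, as the rotation $qp$ of $v_i$ is reduced.
It cannot hold for a cut of sign $+1$, since $w^{-1}$ does not begin with $x$.
On the other hand, the $|v_i|$ rotations of $v_i$ correspond to the divisions
$v_i=p\cdot q$ with $p$ non-empty. If such a division satisfies $qp=w^{-1}$,
then $p$ ends with $x^{-1}$, so the division is a cut of sign $-1$. Hence
exactly $c(w,v_i)$ cuts have $pwq=1$, and each contributes
$-N\,m_N(\bw^{(i)})$.

Dividing \eqref{loop} by $N$ gives \eqref{rec}.
\end{proof}

\section{The limit of $\int\prod_i\Tr(W_i)^{\alpha_i}\,
\overline{\Tr(W_i)}^{\,\beta_i}\dU$}

In this section we deduce the theorem of \cite{Ra} and \cite{MSS} from
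\eqref{rec}. Recall that a standard complex Gaussian variable $Z$ has density
$\pi^{-1}e^{-|z|^2}$ and moments
$\mathbb E\,Z^\alpha\overline Z^{\,\beta}=\delta_{\alpha\beta}\,\alpha!$. The
words and the exponents are fixed as $N\to\infty$, and the implied constants may
depend on them.

\begin{thm}\label{main}
{\rm(i)} For any non-trivial $w_1,\ldots,w_k\in F_M$,
\begin{equation}\label{wick}
\int\Tr(W_1)\cdots\Tr(W_k)\dU=\sum_{\pi}\ \prod_{\{i,l\}\in\pi}c(w_i,w_l)
+{\rm O}\Big(\frac1N\Big),
\end{equation}
where $\pi$ runs over the partitions of $\{1,\ldots,k\}$ into pairs.

{\rm(ii)} Let $w_1,\ldots,w_n\in F_M$ be non-trivial, and suppose that for
$i\neq l$ the word $w_i$ is conjugate neither to $w_l$ nor to $w_l^{-1}$. Put
$j_i=j(w_i)$. Then, for all integers $\alpha_i,\beta_i\geqslant0$,
\begin{equation}\label{gauss}
\int\prod_{i=1}^n\Tr(W_i)^{\alpha_i}\,\overline{\Tr(W_i)}^{\,\beta_i}\dU
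=\prod_{i=1}^n\delta_{\alpha_i\beta_i}\,\alpha_i!\,j_i^{\alpha_i}
+{\rm O}\Big(\frac1N\Big).
\end{equation}
Hence $(\Tr(W_1),\ldots,\Tr(W_n))$ converges in moments and in distribution to
$(\sqrt{j_1}Z_1,\ldots,\sqrt{j_n}Z_n)$, with $Z_1,\ldots,Z_n$ independent
standard complex Gaussian variables.
\end{thm}

\begin{proof}
(i) Let $B_L=B_L(N)$ be the maximum of $|m_N(\bw)|$ over the finitely many lists
with $|\bw|\leqslant L$. Because of the empty list, $B_L\geqslant B_0=1$. In
\eqref{rec} the lists $\bw^{(i)}$ have length at most $L-1$, and
$\sum_ic(w,v_i)\leqslant\sum_i|v_i|\leqslant L$. Therefore
\[
B_L\leqslant L\,B_{L-1}+\frac LN\,B_L\qquad(L\geqslant1).
\]
For $N\geqslant2L$ this gives $B_L\leqslant2L\,B_{L-1}$, and by induction
$B_L\leqslant2^LL!$. So $R_N$ is bounded in $N$, and \eqref{rec} becomes
\[
m_N(\bw)=\sum_i c(w,v_i)\,m_N(\bw^{(i)})+{\rm O}\Big(\frac1N\Big).
\]
The sum over $\pi$ in \eqref{wick} satisfies the same recursion with no error
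term, as one sees by choosing the partner of the first word. It also equals $1$
for the empty list. Thus \eqref{wick} follows by induction on the number of
words.

(ii) No $w\neq1$ is conjugate to its inverse. Indeed, suppose that $w$ is
cyclically reduced, with a division $w=p\cdot q$ such that
$qp=w^{-1}=q^{-1}p^{-1}$. Comparing letters gives $q=q^{-1}$ and $p=p^{-1}$, so
$p=q=1$.

Apply (i) to the list made of $\alpha_i$ copies of $w_i$ and $\beta_i$ copies of
$w_i^{-1}$, for $i=1,\ldots,n$. By the hypothesis and the preceding paragraph, a
pairing contributes only if, for each $i$, it matches the copies of $w_i$ with
the copies of $w_i^{-1}$. Such pairings exist only if $\alpha_i=\beta_i$ for all
$i$. In that case there are $\prod_i\alpha_i!$ of them, each of weight
$\prod_ij_i^{\alpha_i}$. This proves \eqref{gauss}, whose main term is the
corresponding moment of $(\sqrt{j_i}Z_i)_i$. A Gaussian law is determined by its
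moments, so convergence in distribution follows by the method of moments.
\end{proof}

\begin{rem}
The hypotheses of (ii), and the convention that $j$ is computed on a cyclically
reduced word, are left implicit in \cite[Theorem 4.1]{Ra}. They are necessary:
the trivial word has trace $N$, conjugate words have equal traces, and inverse
words have complex conjugate traces. They also lose nothing. By collecting equal
and complex conjugate factors, any product of traces of non-trivial words can be
written as in \eqref{gauss}. Its integral then has a non-zero limit exactly when
the collected product is $\prod_i|\Tr(W_i)|^{2\alpha_i}$, which is the
formulation used in \cite{Ra}.
\end{rem}

\section{An example: $\iint_{\cU(N)^2}\Tr(UVU^*V^*)\dU\dV$}

We illustrate the computation in $F_2=\langle a,b\rangle$, writing now $U,V$ for
the two unitaries. The value found below is classical. It shows that the order
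of the error in Theorem~\ref{main} cannot be improved in general.

First take $w=x=b$, $k=1$ and $v_1=b^{-1}$. The only cuts are $1\cdot b$, of
sign $+1$, and $b^{-1}\cdot1$, of sign $-1$. So \eqref{loop} reads
$N\int|\Tr(V)|^2\dV-N=0$.

Next take $w=aba^{-1}b^{-1}$, $x=a$ and $k=0$. The cuts are $1\cdot w$, of sign
$+1$, and $aba^{-1}\cdot b^{-1}$, of sign $-1$. Hence
\[
\iint\Tr(UVU^*V^*)\dU\dV=\frac1N\iint\Tr(UVU^*)\Tr(V^*)\dU\dV=\frac1N .
\]

\section*{Note on related work}

Neither Theorem~\ref{main} nor identity \eqref{loop} is new. The idea of
controlling a system of loop equations by a norm estimate is also known; see
\cite{PV}, which is the closest earlier argument, and, in lattice gauge theory,
\cite{Ch}. The contribution of this paper is the route from \eqref{loop} to the
theorem through Proposition~\ref{recursion}.

Two recent papers go further in other directions. P\u{a}unescu and
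R\u{a}dulescu (\cite{PR}) give exact formulas for these integrals, for words in
two letters, over compact subgroups of $\cU(N)$. Davis
(\cite[Section 12]{Da}) gives a quantitative Gaussian approximation for words
whose number and lengths grow with $N$. We do not treat that regime, and we have
not examined the proof given there.

\end{document}
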